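# The Value of a Trainable Activation in Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Training the activation of a sparse autoencoder (SAE) has been observed to improve ReLU models substantially, and JumpReLU and TopK models only slightly. Existing guarantees run the other way: non-inferiority to ReLU, and a conditional gain over a given JumpReLU or TopK network. We compare these families at their global optima, on high-dimensional Gaussian inputs with general covariance. With $M$ latents of which $k\ll M$ are active on average, the optimal error is an explicit function of $2k\log(M/k)$. A rational activation of type $(1,1)$ attains it. Every ReLU SAE, whatever its weights and biases, needs a constant factor more active latents to do so, and the factor is exactly two when all latents fire equally often. JumpReLU and TopK also attain this error, and no elementwise activation improves on it to leading order, even with a different measurable activation for each latent and a nonlinear decoder. The two general lower bounds persist when an arbitrary independent signal is added to the input.

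## 1 Introduction

Sparse autoencoders are used to decompose the hidden states of language models into features, and they are compared by reconstruction error at a given number of active latents. Much design work concerns the encoder activation, for which ReLU [3], JumpReLU [20] and TopK [8] are the usual choices. Yin, Tang, Townsend and Yu [24] proposed learning it. Their Rational Sparse Autoencoder (RSAE) uses a trainable rational function followed by a clamp at zero.

They prove that an RSAE can reproduce any ReLU SAE. They also prove that it can improve a given JumpReLU or TopK SAE, assuming among other things that the residual of that SAE is correlated with a nonlinear function of its pre-activations. Neither result says whether a learned activation helps once the baseline's weights are optimized too. This is a real question, because two ReLUs can imitate a jump and a wide ReLU network has many ways to cancel its errors.

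We answer it for Gaussian inputs. At the global optimum, a trainable activation saves a constant factor of $\ell_0$ against ReLU and nothing against JumpReLU. This is the pattern in the experiments of [24].

**Contributions.** Our main result separates ReLU SAEs from RSAEs with no assumption on the weights: no tying, incoherence, norm bound or condition on the residual (Theorem 1). We then prove a lower bound for all elementwise activations and all decoders (Theorem 2), which RSAE, JumpReLU and TopK attain (Theorem 3). Finally, we determine the optimal error of ReLU SAEs with equal firing rates (Theorem 5).

## 2 Preliminaries and Related Work

**Sparse autoencoders.** An *elementwise encoder* of width $M$ maps $x\in\mathbb R^d$ to $z_j=\phi_j(h_j(x))$, where each $h_j$ is affine and each $\phi_j$ is Borel. It has *budget* $k$ if $\mathbb E\|z\|_0\le k$. An SAE decodes affinely, $\hat x=W_{\rm dec}z+b_{\rm dec}$, and its risk is $\mathcal R=\mathbb E\|x-\hat x\|^2$.

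ReLU uses $\phi_j(t)=t_+$, and JumpReLU uses $t\mathbf 1\{t>\theta_j\}$. An RSAE of type $(p,q)$ uses, up to shared scales,
$$\phi_j(t)=\left[\frac{\sum_{i=0}^p a_it^i}{1+\sum_{i=1}^q|b_i||t|^i}\right]_+ .$$
TopK keeps the $k$ largest pre-activations, so it is not elementwise.

**Limits of shallow autoencoders.** The closest earlier work is by Shevchenko, Kögler, Hassani and Mondelli [21]. They find the optimal Gaussian risk for one shared odd activation, normalized encoder rows, no biases and a linear decoder. Their setting excludes ReLU and JumpReLU and has no sparsity budget. Our construction follows their use of random tied weights, and Theorem 5 extends their bound on odd Hadamard powers (see also [11]). Theorems 1 and 2 use different methods.

Other work treats structured sources [12], bottleneck models of superposition [1], and denoising with a learned multivariate link [13]. For SAEs, Dorrell [5] derives optimality conditions for dictionaries, and [18, 23] show that one-layer encoders cannot perform exact sparse inference. Step-like responses are optimal in some models of noisy neural coding of a scalar [16]. To our knowledge, none of these works compares SAE activations at their global optima.

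**Tools.** Conditioning on a noisy copy of the input is a one-step form of Eldan's stochastic localization [6]. Our face-by-face estimate for polyhedra is in the spirit of Nazarov [15]. We also use column subset selection [9] and Maurey's sampling argument [19].

## 3 Optimal Reconstruction at Matched Sparsity

Let
$$x=x_0+\Sigma^{1/2}G,\qquad G\sim N(0,I_d),$$
where $x_0$ is any square-integrable vector independent of $G$, and $\Sigma$ has eigenvalues $\lambda_i\in(0,1]$. Logarithms are natural and $k$ is a positive integer. Put
$$L=\log(M/k),\qquad B=2kL.$$
All limits are taken along sequences with
$$d\to\infty,\qquad L\to\infty,\qquad B/d\to\beta\in(0,\infty). \tag{1}$$
Thus $k\ll d\ll M$. Define
$$\mathcal D_\Sigma(B)=\min\Big\{\sum_i\frac{\lambda_i}{1+b_i}:\ b_i\ge0,\ \sum_ib_i\le B\Big\}.$$
This function is decreasing and 1-Lipschitz, and $\mathcal D_I(B)=d/(1+B/d)$. It is the distortion of optimal linear transmission over Gaussian channels with total signal-to-noise ratio $B$ [14].

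**Theorem 1 (ReLU loses a fixed share of the budget).** *There is an absolute constant $\delta>0$ such that every ReLU SAE of width $M$ and budget $k$ satisfies*
$$\mathcal R\ge\mathcal D_\Sigma\big((1-\delta)B\big)-o(d).$$

The next bound also allows latents to interact. A *gated encoder* chooses a set $S(x)$ by any measurable rule with $\mathbb E|S|\le k$, and outputs $z_j=\phi_j(h_j)\mathbf 1\{j\in S\}$. Its *competition* is
$$\Gamma=\sum_j\mathbb E\big[\pi_j\log(1/\pi_j)\big],\qquad \pi_j=\mathbb P(j\in S\mid h_j).$$
Every elementwise encoder is a gated encoder with $\Gamma=0$.

**Theorem 2 (Limit for every activation).** *Every gated encoder with $\Gamma=o(d)$, followed by any measurable decoder, satisfies*
$$\mathcal R\ge\mathcal D_\Sigma(B)-o(d).$$
*This covers all elementwise encoders. It covers TopK whenever some fixed threshold $\theta$ satisfies $\mathbb E\big|\#\{j:h_j>\theta\}-k\big|=o(k)$.*

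When $k\to\infty$, the TopK condition follows from the count-variance bound in the Stability assumption of [24].

**Theorem 3 (Attainment).** *Let $x_0=0$ and $L=o(\sqrt d)$. There are a JumpReLU SAE, a TopK SAE and an RSAE of type $(1,1)$, each of width $M$ and budget $k$, with $\mathcal R\le\mathcal D_\Sigma(B)+o(d)$.*

The condition on $L$ allows every polynomial width. Write $\mathcal R^*$ for the infimum of the risk over a family at width $M$ and budget $k$.

**Corollary 4 (Value of a trainable activation).** *Let $x_0=0$, $L=o(\sqrt d)$ and $\lambda_i\ge\lambda_0>0$. For all degrees $p,q\ge1$, even growing with $d$,*
$$\mathcal R^*_{\rm RSAE}=\mathcal R^*_{\rm JumpReLU}+o(d),\qquad \mathcal R^*_{\rm RSAE}\ge\mathcal R^*_{\rm TopK}-o(d),$$
$$\mathcal R^*_{\rm ReLU}-\mathcal R^*_{\rm RSAE}\ge\Big(\frac{\lambda_0\delta\beta}{(1+\beta)^2}-o(1)\Big)d .$$

*Proof.* Combine Theorems 1–3. For the last bound, add $\delta B/d$ to each coordinate of an optimal allocation for $(1-\delta)B$. By Jensen's inequality, this lowers the objective by at least $\lambda_0\delta B/(1+B/d)^2$. ∎

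**Theorem 5 (Factor two).** *Let $x_0=0$ and $L=o(\sqrt d)$. Among ReLU SAEs in which each latent fires with probability $k/M$, with otherwise arbitrary weights, the optimal risk is $\mathcal D_\Sigma(B/2)+o(d)$.*

At fixed width, multiplying $k$ by a constant multiplies $B$ asymptotically by the same constant. So ReLU needs at least $(1-\delta)^{-1}$ times as many active latents as an RSAE, and exactly twice as many at equal firing rates.

The hypothesis on $\Gamma$ cannot be dropped. For $x\sim N(0,I_d)$, split the coordinates and the latents into $k$ groups, and let the largest pre-activation in each group select a nearest codeword. Shannon's rate-distortion theorem [4] gives risk $(e^{-\beta}+o(1))d$, which is below $d/(1+\beta)$.

Appendix A contains the proofs.

## 4 Explicit Construction

Work in the eigenbasis of $\Sigma$, with $x_0=0$. For an activation $\phi$ and $g\sim N(0,1)$, put
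$$a_1=\mathbb E[g\phi(g)],\qquad B_\phi=\frac{Ma_1^2}{\mathbb E\phi(g)^2}.$$

**Step 1: Allocation.** Fix $\eta>0$ and an optimal allocation $(b_i)$ for $\mathcal D_\Sigma(B_\phi)$. Set $\beta_i=(\min\{b_i,1/\eta\}+c)/B_\phi$, with $c\ge0$ chosen so that $\sum_i\beta_i=1$.

**Step 2: Weights.** Draw unit vectors $w_j$ with independent symmetric entries $w_{ji}=\pm\sqrt{\beta_i}$. Set
$$z_j=\phi(\langle w_j,\Sigma^{-1/2}x\rangle),\qquad \hat x_i=\sqrt{\lambda_i}\,\alpha_i\sum_jw_{ji}z_j,\qquad \alpha_i=\frac{a_1}{(1+B_\phi\beta_i)\,\mathbb E\phi(g)^2}. \tag{2}$$

Lemma A.8 bounds the mean risk of this network by $\mathcal D_\Sigma(B_\phi)+\eta d+o(d)$. Choose $\tau$ with $\mathbb P(g>\tau)=k/M$, so that $\tau^2\sim2L$. Gaussian tail asymptotics give the following leading-order values.

| $\phi(g)$ | $Ma_1$ | $M\,\mathbb E\phi^2$ | $B_\phi$ |
|---|---|---|---|
| $g\mathbf 1\{g>\tau\}$ | $k\tau^2$ | $k\tau^2$ | $B$ |
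| $\mathbf 1\{g>\tau\}$ | $k\tau$ | $k$ | $B$ |
| $(g-\tau)_+$ | $k$ | $2k/\tau^2$ | $B/2$ |

The factor two arises because an active ReLU outputs an almost exponential variable, whose second moment is twice its squared mean.

## 5 Comparison with Reported Experiments

We ran no experiments. Language-model activations are not Gaussian and practical values of $L$ are moderate, so this comparison is only suggestive.

For Gemma-2-2B at width $2^{14}$, [24] reports ReLU errors of $2.006$ at $\ell_0=111$ and $1.397$ at $\ell_0=401$. Its ReLU-initialized RSAEs reach $1.956$ at $\ell_0=58$ and $1.379$ at $\ell_0=186$. Both savings are close to a factor of two. At the same width, upgrading a JumpReLU SAE with $\ell_0\approx173$ changes the error only from $1.281$ to $1.275$.

## 6 Conclusion

On Gaussian inputs, a trainable activation strictly improves on the best ReLU SAE, and type $(1,1)$ already realizes the whole leading-order gain. Higher degrees, per-latent activations and nonlinear decoders add nothing at that order. For encoders built on affine pre-activations, further progress requires competition between latents.

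**Limitations.** The constant $\delta$ from our proof is very small, and we do not determine its best value. That value is at most $0.45$ (Appendix A.4), so Theorem 5 needs its hypothesis on firing rates. Our lower bound for TopK is conditional, and attainment requires Gaussian data. All results are asymptotic and concern population risk, not training or interpretability. They leave room for gains of order $k=o(d)$, such as those guaranteed in [24].

## References

[1] M. Basu Roy Chowdhury, E. M. Weiner. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538, 2026.

[2] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[3] T. Bricken et al. Towards monosemanticity. *Transformer Circuits Thread*, 2023.

[4] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[5] W. Dorrell. How optimality structures sparse dictionaries. arXiv:2606.02385, 2026.

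[6] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

[8] L. Gao et al. Scaling and evaluating sparse autoencoders. *ICLR*, 2025.

[9] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[10] N. Johnson, C. Rogers. The moment problem for unimodal distributions. *Ann. Math. Statist.*, 1951.

[11] A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. AMS*, 2021.

[12] K. Kögler, A. Shevchenko, H. Hassani, M. Mondelli. Compression of structured data with autoencoders. arXiv:2402.05013, 2024.

[13] H. Lee, G. Braun, M. Imaizumi. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268, 2026.

[14] K.-H. Lee, D. Petersen. Optimal linear coding for vector channels. *IEEE Trans. Commun.*, 1976.

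[15] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[16] A. Nikitin, N. Stocks, R. Morse, M. McDonnell. Neural population coding is optimized by discrete tuning curves. *Phys. Rev. Lett.*, 2009.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[18] C. O'Neill, A. Gumran, D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*, 2025.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[20] S. Rajamanoharan et al. Jumping ahead: Improving reconstruction fidelity with JumpReLU sparse autoencoders. arXiv:2407.14435, 2024.

[21] A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, 2023.

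[22] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[23] H. Vafaii et al. Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389, 2026.

[24] N. Yin, M. Tang, A. Townsend, Y. Yu. Rational Sparse Autoencoder. arXiv:2606.14990, 2026.

## Appendix A: Theoretical Derivation

Throughout, $C$ is an absolute constant that may change between lines, and $\Sigma$ is diagonal. We write $\gamma$ and $\bar\Phi$ for the standard normal density and upper tail, $H$ for entropy, and $H_2$ for binary entropy. We use the elementary bounds
$$\gamma(t)\le(t_++1)\bar\Phi(t),\qquad 2\log(1/\bar\Phi(t))\le(t_++2)^2, \tag{3}$$
and three known facts.

- **(F1)** Let $X$ be a standard Gaussian on an affine subspace, conditioned on a convex set. Then $\operatorname{Cov}X\preceq I$ [2]. Applying this to exponential tilts gives $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le e^{\|\theta\|^2/2}$. By Jensen's inequality, conditioning $X$ on any event of probability $q$ therefore moves its mean by at most $\sqrt{2\log(1/q)}$.
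- **(F2)** A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [10].
- **(F3)** Suppose a matrix is within Frobenius distance $\Delta$ of a matrix of rank at most $r$. Then it has a set of at most $2r$ columns such that the squared distances of all columns to their span sum to at most $2\Delta^2$ [9, Theorem 1.1].

### A.1 Localization

Fix $\varepsilon\in(0,1)$. Write $G=\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,Z$, where $Y,Z$ are standard Gaussian and $x_0,Y,Z$ are independent. The vector $N=\sqrt\varepsilon\,Y-\sqrt{1-\varepsilon}\,Z$ is standard Gaussian and independent of $(x_0,G)$.

Let $w_j$ be the unit vector along $\Sigma^{1/2}\nabla h_j$, chosen arbitrarily if $h_j$ is constant. Put
$$\omega=(x_0,Y),\qquad g_j=\langle w_j,Z\rangle,\qquad s^2=2\varepsilon L.$$
Then $h_j$ is a function of $(\omega,g_j)$, $s\to\infty$, and $ks^2=\varepsilon B$. For a square-integrable random vector $F$, define
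$$\operatorname{Gain}(F)=\mathbb E\big[2\langle Z,F\rangle-\|F\|^2\big]=d-\mathbb E\|Z-F\|^2 .$$
Limits are taken with $\varepsilon$ fixed, and the $o(\cdot)$ terms are uniform over networks.

**Lemma A.1 (From gain to risk).** *Suppose $\operatorname{Gain}(A\hat x+f(\omega))\le\varepsilon B'$ for all matrices $A$ and square-integrable $f$. Then $\mathcal R\ge\mathcal D_\Sigma(B')-\varepsilon d$.*

*Proof.* We may assume $\mathcal R<\infty$. Let $\hat G_i$ be the scalar multiple of $(\hat x-x_0)_i$ closest to $G_i$ in $L^2$, and let $c_i=\mathbb E(G_i-\hat G_i)^2\le1$. Then $\mathcal R\ge\sum_i\lambda_ic_i$.

Regress $G_i-\hat G_i$ on
$$Y_i-\sqrt{1-\varepsilon}\,\hat G_i=\sqrt{1-\varepsilon}\,(G_i-\hat G_i)+\sqrt\varepsilon\,N_i .$$
The remaining error is $\varepsilon c_i/\tilde c_i$, where $\tilde c_i=\varepsilon+(1-\varepsilon)c_i$. So a linear combination of $\hat G_i$ and $Y_i$ estimates $Z_i$ with error $c_i/\tilde c_i$. The hypothesis gives
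$$\varepsilon B'\ge\sum_i\Big(1-\frac{c_i}{\tilde c_i}\Big)=\varepsilon\sum_i\frac{1-c_i}{\tilde c_i}\ge\varepsilon\sum_i\Big(\frac1{\tilde c_i}-1\Big).$$
Hence $b_i=1/\tilde c_i-1$ is feasible for $\mathcal D_\Sigma(B')$. Finally, $c_i\ge\tilde c_i-\varepsilon$. ∎

**Lemma A.2 (Size of active scores).** *For every gated encoder and fixed $\eta>0$,*
$$\sum_j\mathbb E\big[g_j^2;\ j\in S,\ |g_j|>(1+\eta)s\big]=o(k).$$
*In particular, $\sum_j\mathbb E[g_j^2;\,j\in S]\le(1+o(1))ks^2$.*

*Proof.* We have $g_j=\sqrt\varepsilon\langle w_j,G\rangle-\sqrt{1-\varepsilon}\,\xi_j$, where $\xi_j=\langle w_j,N\rangle$ is independent of $(G,S)$. The events $|\langle w_j,G\rangle|>(1+\eta/2)\sqrt{2L}$ contribute $O(MLe^{-(1+\eta/2)^2L})=o(k)$. Outside them we need $|\xi_j|>\eta s/2$, which contributes at most
$$k\,\mathbb E\big[2(1+\eta)^2s^2+2\xi_1^2;\ |\xi_1|>\eta s/2\big]=o(k).\qquad∎$$

### A.2 Strict Suboptimality of ReLU

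Delete constant latents. Then lower the encoder biases slightly and perturb the encoder rows. This keeps the budget, changes the risk arbitrarily little, and makes the $w_j$ pairwise non-parallel. Every estimator in Lemma A.1 now has the form
$$F=d_0(\omega)+\sum_jd_j\,(g_j-t_j)_+,\qquad t_j=t_j(\omega). \tag{4}$$

**Proposition A.3.** *There is an absolute $\delta>0$ such that, for each fixed $\varepsilon$ and all large $d$, every $F$ of the form (4) has $\operatorname{Gain}(F)\le(1-\delta)ks^2$.*

The proof is by contradiction. Near-optimality forces the active encoder rows to be almost orthogonal, and forces $F$ to be almost constant on each activation cell. Together these make the active decoder columns almost low-rank. Then $F$ can be rebuilt from a small part of its support, which carries too little information.

Define
$$\zeta_j=s(g_j-t_j),\qquad S_v=\{j:\zeta_j>v\},\qquad n(v)=\mathbb E|S_v|,\qquad \mu_v=\mathbb E[Z\mid\omega,S_v].$$
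Thus $S=S_0$. Put $p_j=\bar\Phi(t_j)$ and $\theta_j=t_j+v/s$. Lemma A.2 gives, for fixed $\eta>0$ and uniformly in $v\ge0$,
$$\mathbb E\sum_j\theta_j^2\,\bar\Phi(\theta_j)\,\mathbf 1\{\theta_j>(1+\eta)s\}=o(k). \tag{5}$$
By (3) and (5),
$$-n'(v)=s^{-1}\,\mathbb E\sum_j\gamma(\theta_j)\le n(v)+o(k),\qquad\text{so}\qquad n(v)\ge e^{-v}n(0)-o(k). \tag{6}$$
For a set $T$ of latents, let $P_T$ project onto the span of $d_0$ and $\{d_j:j\in T\}$.

**Lemma A.4 (Information in part of the support).** *For any random subset $T\subseteq S$,*
$$2H(T\mid\omega)\le s^2\,\mathbb E|T|+o(ks^2),\qquad \mathbb E\|P_TZ\|^2\le2s^2\,\mathbb E|T|+o(ks^2).$$

*Proof.* Bound the entropy by the cross-entropy against the law $T\mapsto\prod_{j\in T}p_j/\prod_j(1+p_j)$. This gives
$$H(T\mid\omega)\le\mathbb E\sum_{j\in T}\log(1/p_j)+k.$$
Now apply (3) and (5), and let $\eta\downarrow0$.

For fixed $\omega$ and a fixed set $T'$, we have $\mathbb Ee^{\|P_{T'}Z\|^2/4}\le2^{(|T'|+1)/2}$. Jensen's inequality conditional on $T=T'$ then gives $\mathbb E\|P_TZ\|^2\le4H(T\mid\omega)+2(k+1)$. ∎

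Given $\omega$, the level sets of $S_v$ are convex, and $S$ is determined by $S_v$ and $S\setminus S_v$. So (F1) and Lemma A.4 give
$$\mathbb E\|\mu_0\|^2\le(1+o(1))ks^2,\qquad \mathbb E\|\mu_0\|^2\le\mathbb E\|\mu_v\|^2+s^2\big(n(0)-n(v)\big)+o(ks^2). \tag{7}$$

**Lemma A.5 (Only new directions count).** *Let $\sigma_j=\operatorname{dist}(w_j,\operatorname{span}\{w_i:\zeta_i>\zeta_j\})$. For fixed $U>0$,*
$$\int_0^U\mathbb E\|\mu_v\|^2\,dv\le s^2\,\mathbb E\sum_{j\in S\setminus S_U}\sigma_j+o(ks^2).$$

*Proof.* Fix $v$ and condition on $\omega$. Put
$$V=\operatorname{span}\{w_j:j\in S_v\},\qquad O=(S_v,(g_j)_{j\in S_v}),\qquad \nu=\mathbb E[Z\mid O].$$
Then $\mathbb E\|\mu_v\|^2\le\mathbb E\|\nu\|^2$. Given $O$, the vector $Z$ is Gaussian on a translate of $V^\perp$, conditioned on the polyhedron $\{g_j\le\theta_j\text{ for all }j\notin S_v\}$.

For $j\notin S_v$ with $\rho_j=\operatorname{dist}(w_j,V)>0$, let
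$$y_j=\langle w_j,Z-\nu\rangle/\rho_j,\qquad c_j=(\theta_j-\langle w_j,\nu\rangle)/\rho_j\ge0 .$$
Here $y_j$ is the component of $Z-\nu$ along the outer unit normal of the $j$th constraint, and $y_j\le c_j$. Let $f_j$ be the left limit at $c_j$ of the density of $y_j$ given $O$. This is the normalized Gaussian area of the $j$th face. For all other $j$, set $c_j=f_j=0$.

The divergence theorem for the field $\xi\mapsto(\xi-\nu)e^{-\|\xi\|^2/2}$ on the polyhedron gives
$$\dim V^\perp-\mathbb E\big[\|Z-\nu\|^2\mid O\big]\le\sum_jc_jf_j .$$
The inequality allows for several constraints defining the same face. Since $\mathbb E\|\nu\|^2=d-\mathbb E\|Z-\nu\|^2$,
$$\mathbb E\|\nu\|^2\le\mathbb E|S_v|+\sum_j\mathbb E[c_jf_j]. \tag{8}$$

Given $O$, the variable $y_j$ is centered and log-concave, with variance at most one. By (F2), its density is nonincreasing beyond $\sqrt3$. If $c_j\ge3$, then (F1) gives $f_j\le\mathbb P(y_j\ge c_j-1\mid O)\le e^{-(c_j-1)^2/2}$. Splitting according to whether $c_j\le(\theta_j)_++3$, we obtain
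$$c_jf_j\le\big((\theta_j)_++3\big)f_j+C\bar\Phi(\theta_j).$$

By Fatou's lemma,
$$\mathbb Ef_j\le\liminf_{h\downarrow0}h^{-1}\,\mathbb E[\rho_j;\ \theta_j-h<g_j\le\theta_j]=\gamma(\theta_j)\,\mathbb E[\sigma_j\mid g_j=\theta_j].$$
For the equality, note that no other $w_i$ is parallel to $w_j$. Hence $S_v\setminus\{j\}$ is locally constant at almost every point of the hyperplane $g_j=\theta_j$, where it equals $\{i:\zeta_i>\zeta_j\}$.

Insert these bounds in (8) and average over $\omega$. By (3), (5) and (6), uniformly in $v$,
$$\mathbb E\|\mu_v\|^2\le s\sum_j\mathbb E\Big[\gamma(\theta_j)\,\mathbb E[\sigma_j\mid\omega,g_j=\theta_j]\Big]+o(ks^2).$$
Integrate over $v\in[0,U]$, using $dv=s\,d\theta_j$. ∎

**Lemma A.6 (Cells have few thin directions).** *Fix $a\in(0,1)$. There are a $\sigma$-field $\mathcal G\supseteq\sigma(\omega,S)$ and a $\mathcal G$-measurable orthogonal projection $Q$ with*
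$$\operatorname{Cov}(Z\mid\mathcal G)\succeq\frac{a^2}{2s^2}Q,\qquad \mathbb E\operatorname{rank}(I-Q)\le Cak+o(k).$$

*Proof.* Put $\vartheta=a^2/s^2$. Write $Z=\sqrt{1-\vartheta}\,Y'+\sqrt\vartheta\,Z'$, with $Y',Z'$ standard Gaussian and $\omega,Y',Z'$ independent. Let $\mathcal G=\sigma(\omega,Y',S)$. Let $Q$ project onto the eigenspaces of $\operatorname{Cov}(Z'\mid\mathcal G)$ with eigenvalue at least $1/2$. The covariance bound is immediate.

The relative entropy of the law of $Z'$ given $\mathcal G$ with respect to $N(0,I)$ has mean $H(S\mid\omega,Y')$. Because Gaussians maximize entropy at fixed covariance, it is at least $\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues $\lambda$ of $\operatorname{Cov}(Z'\mid\mathcal G)$. Therefore
$$\mathbb E\operatorname{rank}(I-Q)\le C\sum_jH\big(\mathbf 1\{j\in S\}\mid\omega,Y'\big).$$

Fix $\omega$. Since $H_2(\bar\Phi(r))\le Ce^{-r^2/4}$, the $j$th entropy is at most
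$$C\,\mathbb E\exp\Big(-\frac{(t_j-\sqrt{1-\vartheta}\,\langle w_j,Y'\rangle)^2}{4\vartheta}\Big)\le C\sqrt\vartheta\,\exp\Big(-\frac{t_j^2}{2(1+\vartheta)}\Big).$$
By (3), this is at most $Cap_j$ when $t_j\le2s$. When $t_j>2s$, use instead $H_2(p_j)\le Ct_j^2p_j$ and (5). ∎

*Proof of Proposition A.3.* Fix $a,\delta\in(0,1)$ and $U>0$. Suppose that $\operatorname{Gain}(F)\ge(1-\delta)ks^2$ along a subsequence. Write $\mu=\mu_0$ and $\alpha=e^{-U}+U\delta$.

*Step 1: $F$ is almost constant on cells.* We have
$$\operatorname{Gain}(F)=\mathbb E\|\mu\|^2-\mathbb E\|F-\mu\|^2+2\,\mathbb E\langle Z-\mu,F-\mu\rangle .$$
The vector $(I-P_S)(F-\mu)=-(I-P_S)\mu$ is determined by $(\omega,S)$. So we may replace $Z-\mu$ by $P_S(Z-\mu)$ in the last term. By (F1), $\mathbb E\|P_S(Z-\mu)\|^2\le k+1$. Hence
$$\operatorname{Gain}(F)\le\mathbb E\|\mu\|^2-\tfrac12\mathbb E\|F-\mu\|^2+2(k+1).$$
With (7), this gives for large $d$
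$$\mathbb E\|\mu\|^2\ge(1-\delta-o(1))ks^2,\qquad \mathbb E\|F-\mu\|^2\le3\delta ks^2 . \tag{9}$$

*Step 2: the active encoder rows are well conditioned.* Integrate the second bound of (7) over $[0,U]$. By (6), (9) and Lemma A.5,
$$U(1-\delta)k\le\mathbb E\sum_{j\in S\setminus S_U}\sigma_j+(U-1+e^{-U})\,n(0)+o(k).$$
Since $n(0)\le k$, the expected sum is at least $(1-\alpha)k-o(k)$. As $\sigma_j\le1$, it follows that
$$n(U)\le\alpha k+o(k),\qquad \mathbb E\sum_{j\in S}(1-\sigma_j)\le\alpha k+o(k). \tag{10}$$

Let $W_S$ have rows $w_j$, $j\in S$. Let $\varsigma_1,\dots,\varsigma_{|S|}$ be its singular values, padded with zeros if needed. Gram–Schmidt in order of decreasing $\zeta_j$ produces vectors $u_j$, orthonormal or zero, with $\langle w_j,u_j\rangle=\sigma_j$. By duality of the nuclear and operator norms, $\sum_i\varsigma_i\ge\sum_{j\in S}\sigma_j$. Also $\sum_i\varsigma_i^2=|S|$, so
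$$\sum_i(1-\varsigma_i)^2\le2\sum_{j\in S}(1-\sigma_j).$$
The number $r_1$ of singular values below $1/2$ thus satisfies $\mathbb Er_1\le8\alpha k+o(k)$.

*Step 3: the active decoder columns are almost low-rank.* Let $D_S$ have columns $d_j$, $j\in S$, and take $\mathcal G,Q$ from Lemma A.6. Given $\mathcal G$, the vector $F-\mu$ equals $D_SW_SZ$ plus a constant. So (9) gives
$$\mathbb E\|D_SW_SQ\|_F^2\le6\delta ks^4/a^2 .$$

Put $r=r_1+\operatorname{rank}(I-Q)$. By interlacing, $W_SQ$ has at least $|S|-r$ singular values of size at least $1/2$. Let $\Pi$ project onto the corresponding left singular vectors. Then $\|D_S\Pi\|_F\le2\|D_SW_SQ\|_F$, and $D_S(I-\Pi)$ has rank at most $r$. By (F3), there is $T_1\subseteq S$ with $|T_1|\le2r$ and
$$\mathbb E\sum_{j\in S}\|d_j^\perp\|^2\le48\,\delta ks^4/a^2,$$
where $d_j^\perp$ is the component of $d_j$ orthogonal to $\operatorname{span}\{d_i:i\in T_1\}$.

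*Step 4: compression.* Form $T_2$ by keeping each element of $S\setminus S_U$ independently with probability $a$, and let $T=T_1\cup S_U\cup T_2$. By Step 2 and Lemma A.6,
$$\mathbb E|T|\le C(a+\alpha)k+o(k).$$
Modulo the range of $P_T$, the vector $F$ equals $\sum_{j\in S\setminus S_U}d_j^\perp\zeta_j/s$. An unbiased estimate of this sum is $a^{-1}\sum_{j\in T_2}d_j^\perp\zeta_j/s$, which lies in the range of $P_T$. Its variance over the choice of $T_2$ is at most $U^2(as^2)^{-1}\sum_{j\in S}\|d_j^\perp\|^2$. Hence
$$\mathbb E\|(I-P_T)F\|^2\le48\,U^2a^{-3}\delta\,ks^2 .$$

*Step 5: contradiction.* Since $(I-P_T)F$ lies in the range of $P_S$,
$$2\langle Z,F\rangle-\|F\|^2\le\|P_TZ\|^2+2\|P_SZ\|\,\|(I-P_T)F\| .$$
Take expectations, apply Cauchy–Schwarz, and use Lemma A.4 for both $T$ and $S$. Dividing by $ks^2$ and passing to the limit gives
$$1-\delta\le C\big(a+e^{-U}+U\delta+Ua^{-3/2}\sqrt\delta\big).$$
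Choose $a$ and $U$ with $C(a+e^{-U})\le1/2$. The inequality then fails for a sufficiently small absolute $\delta$. ∎

*Proof of Theorem 1.* Proposition A.3 and Lemma A.1 give $\mathcal R\ge\mathcal D_\Sigma((1-\delta)B)-\varepsilon d$ for large $d$. The constant $\delta$ does not depend on $\varepsilon$, which is arbitrary. ∎

### A.3 The Limit for Every Activation

For general activations the cells need not be convex, and the geometry of Appendix A.2 is unavailable. We instead reveal the latents one at a time.

**Lemma A.7.** *Let $Z\sim N(0,I_d)$, let $g_j=\langle w_j,Z\rangle$ for unit vectors $w_j$, and let $S\subseteq[M]$ be any measurable function of $Z$. Put*
$$O=(S,(g_j)_{j\in S}),\qquad p_j=\mathbb P(j\in S),\qquad \pi_j(t)=\mathbb P(j\in S\mid g_j=t).$$
*For every $a\ge1$,*
$$\mathbb E\big\|\mathbb E[Z\mid O]\big\|^2\le\mathbb E\sum_{j\in S}\Big(g_j^2+2\log\frac1{\pi_j(g_j)}\Big)+C\Big(\log(2a)\sum_jp_j+\frac da+\frac1a\sum_jp_j\log\frac e{p_j}\Big).$$

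*Proof.* Let $\mathcal F_j$ be generated by $S\cap[j]$ and the scores $g_i$, $i\in S\cap[j]$. Let $P_j$ project onto $V_j=\operatorname{span}\{w_i:i\in S\cap[j]\}$. Given $\mathcal F_j$, the vector $Z$ is Gaussian on $P_jZ+V_j^\perp$, conditioned on producing the observed set $S\cap[j]$. Let $N_j>0$ be the Gaussian probability of that event within the affine subspace. Put
$$\Lambda_j=\tfrac12\|P_jZ\|^2+\log(1/N_j).$$
Then $\Lambda_0=0$. Applying (F1) to the unconditioned Gaussian gives $\|\mathbb E[Z\mid O]\|^2\le2\Lambda_M$. We bound the increments of $\Lambda_j$, writing $q_j=\mathbb P(j\in S\mid\mathcal F_{j-1})$.

*Inactive latents.* If $j\notin S$, the increment is $-\log(1-q_j)$. Its expected contribution is $-\mathbb E[(1-q_j)\log(1-q_j)]\le p_j$.

*Active latents with $w_j\in V_{j-1}$.* Here $g_j$ is known from $\mathcal F_{j-1}$, and the increment is
$$\log(1/q_j)\le\log(1/\pi_j(g_j))+\pi_j(g_j)/q_j .$$
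The last term contributes at most $\mathbb E\pi_j(g_j)=p_j$.

*Active latents with $w_j\notin V_{j-1}$.* Call these *new*. Whenever $w_j\notin V_{j-1}$, let $u_j$ be the unit vector along $(I-P_{j-1})w_j$, and put $y_j=\langle u_j,Z\rangle$. Then $g_j=m_j+\rho_jy_j$, where $m_j$ and $\rho_j>0$ are $\mathcal F_{j-1}$-measurable.

Define $f_j$ by $\mathbb P(j\in S,\,y_j\in dy\mid\mathcal F_{j-1})=f_j(y)\,dy$. For new $j$, Fubini's theorem gives $f_j(y_j)=\gamma(y_j)N_j/N_{j-1}$, so the increment is $-\log(\sqrt{2\pi}f_j(y_j))$. Set
$$r_j^2=2\big(a+\mathbb E[y_j^2\mid\mathcal F_{j-1}]\big),\quad \kappa_j(y)=\frac{r_j}{r_j^2+y^2},\quad \psi_j=\gamma\pi_j,\quad R_j=\frac{\psi_j(g_j)\kappa_j(y_j)}{f_j(y_j)} .$$
The increment equals
$$\frac{g_j^2}2+\log\frac1{\pi_j(g_j)}+\log R_j+\log\frac1{\kappa_j(y_j)} .$$
Its last two terms sum to at most
$$\log a+R_j/a+\log r_j+y_j^2/a. \tag{11}$$
The new $u_j$ are orthonormal, so $\mathbb E\sum_{\rm new}y_j^2\le d$. It remains to bound $R_j$ and $\log r_j$.

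When $w_j\notin V_{j-1}$, we have
$$\mathbb E[R_j;\,j\in S\mid\mathcal F_{j-1}]\le I_j:=\int\psi_j(m_j+\rho_jy)\kappa_j(y)\,dy .$$
Up to a constant, $I_j$ is the Poisson integral of $\psi_j$ at $(m_j,\rho_jr_j)$. It is therefore at most $C\psi_j^*(t)$ whenever $|t-m_j|\le\rho_jr_j$, where $\psi_j^*$ is the Hardy–Littlewood maximal function [22]. By Chebyshev's inequality, $g_j$ lies in this interval with conditional probability at least $1/2$. Thus $I_j\le C\,\mathbb E[\psi_j^*(g_j)\mid\mathcal F_{j-1}]$.

Now $\psi_j\le1$, $\|\psi_j\|_1=p_j$, and $g_j$ has a bounded density. The weak-type inequality $|\{\psi_j^*>\lambda\}|\le C\|\psi_j\|_1/\lambda$ gives
$$\mathbb E[R_j;\,j\text{ new}]\le C\int_0^1\min\{1,Cp_j/\lambda\}\,d\lambda\le Cp_j\log(e/p_j). \tag{12}$$

Next consider the matrix martingale $Q_j=aI+\mathbb E[ZZ^{\mathsf T}\mid\mathcal F_j]$, and put $X_j=Q_{j-1}^{-1/2}Q_jQ_{j-1}^{-1/2}$. Since $\mathbb E\operatorname{tr}X_j=d$, $Q_0=(a+1)I$ and $Q_M\succeq aI$,
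$$\mathbb E\sum_j(\operatorname{tr}X_j-d-\log\det X_j)=\log\det Q_0-\mathbb E\log\det Q_M\le d/a .$$
Each eigenvalue $\lambda$ of each $X_j$ contributes $\lambda-1-\log\lambda\ge0$ to this sum.

If $j$ is new, then $u_j^{\mathsf T}Q_ju_j=a+y_j^2$ and $u_j^{\mathsf T}Q_{j-1}u_j=r_j^2/2$. So some eigenvalue of $X_j$ is at most $2(a+y_j^2)/r_j^2$, and it contributes at least $\log r_j^2-\log(2a)-y_j^2/a-1$. Therefore
$$\mathbb E\sum_{\rm new}\log r_j^2\le(1+\log(2a))\sum_jp_j+2d/a . \tag{13}$$
Summing the three cases with (11)–(13) proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma A.7 conditionally on $\omega$, with $a=L$, and average. Lemma A.2 bounds the scores. Since $(\omega,g_j)$ determines $h_j$, concavity of $\pi\log(1/\pi)$ bounds the logarithmic term by $2\Gamma$. Concavity also gives $\mathbb E\sum_jp_j\log(e/p_j)\le k(L+1)$. Hence
$$\mathbb E\big\|\mathbb E[Z\mid\omega,O]\big\|^2\le(1+o(1))ks^2+2\Gamma+O(k\log L+d/L)=\varepsilon B+o(d).$$
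Every estimator in Lemma A.1 is a function of $(\omega,O)$, so this bounds its gain. Thus $\mathcal R\ge\mathcal D_\Sigma(B)-\varepsilon d-o(d)$, and $\varepsilon$ is arbitrary.

For TopK, the sets $S$ and $\{j:h_j>\theta\}$ are nested. Their symmetric difference $J$ therefore has $\mathbb E|J|=o(k)$, and
$$\Gamma\le\sum_jH_2(\mathbb P(j\in J))\le MH_2(\mathbb E|J|/M)=o(kL)=o(d).\qquad∎$$

### A.4 Attainment

From now on $x_0=0$, $L=o(\sqrt d)$, $p=k/M$ and $g_j=\langle w_j,G\rangle$. Let $a_\ell$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and put $K(\rho)=\sum_\ell a_\ell^2\rho^\ell$. Then $\mathbb E[\phi(g_i)\phi(g_j)]=K(\langle w_i,w_j\rangle)$.

**Lemma A.8.** *Suppose $\mathbb P(\phi(g)\ne0)\le p$ and $B_\phi=\Theta(d)$. For fixed $\eta$, the network (2) has mean risk at most $\mathcal D_\Sigma(B_\phi)+\eta d+o(d)$.*

*Proof.* Let $T_i=\sum_jw_{ji}\phi(g_j)$ and $\rho=\langle w_1,w_2\rangle$. Averaging over $G$ and the weights,
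$$\mathbb E[G_iT_i]=Ma_1\beta_i,\qquad \mathbb ET_i^2=M\beta_iK(1)+M(M-1)\sum_\ell a_\ell^2\,\mathbb E[w_{1i}w_{2i}\rho^\ell].$$
Here $\mathbb E[w_{1i}w_{2i}\rho^\ell]=\|\mathbb E[w_{1i}w_1^{\otimes\ell}]\|^2$ is nonnegative. It vanishes for even $\ell$ and equals $\beta_i^2$ for $\ell=1$. Substituting $\alpha_i$ bounds the mean risk by
$$\sum_i\frac{\lambda_i}{1+B_\phi\beta_i}+\frac{M^2a_1^2}{K(1)^2}\sum_{\ell\ge3}a_\ell^2\,\mathbb E\rho^{\ell+1}. \tag{14}$$
The first sum is at most $\mathcal D_\Sigma(B_\phi)+\eta d$.

For $r\in[0,1]$, Gaussian hypercontractivity [17] and Hölder's inequality give
$$K(r)\le\|\phi\|_{1+r}^2\le K(1)\,p^{(1-r)/(1+r)}\le K(1)\,p\,e^{2Lr}.$$
Comparing with $K(1/L)$ when $r\le1/L$, we get
$$\sum_{\ell\ge m}a_\ell^2r^\ell\le e^2K(1)\,p\,(Lr)^me^{2Lr}. \tag{15}$$
The variable $\rho=\sum_i\pm\beta_i$ is sub-Gaussian with variance proxy at most $\max_i\beta_i=O(1/d)$. Since $L^2=o(d)$, we have $\mathbb E[|\rho|^me^{2L|\rho|}]=O(d^{-m/2})$ for fixed $m$. So the second term of (14) is $O(B_\phi kL^3/d^2)=O(L^2)=o(d)$. ∎

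*Proof of Theorem 3.* For JumpReLU, use Lemma A.8 and the table in Section 4, and let $\eta\downarrow0$. The same argument applies to the step activation.

The type $(1,1)$ activation $[t/(1+|t|)]_+$, evaluated at $t=A(g-\tau)$, has the same support as the step. It converges boundedly to the step as $A\to\infty$. This proves the RSAE claim.

For TopK, use the JumpReLU weights, for which $\alpha_i\le1$, and let $N=\#\{j:g_j>\tau\}$. For large $d$, the following three properties hold together with positive probability over the weights.

1. The JumpReLU risk is at most $\mathcal D_\Sigma(B)+3\eta d$. By Theorem 2, Lemma A.8 and Markov's inequality, this has probability at least $2/3-o(1)$.
2. $\mathbb E_G(N-k)^2=o(k^2)$. Indeed, $\mathbb E\rho=0$, and (15) for the step with $m=2$ bounds the mean over weights by $k+O(k^2L^2/d)$. So this has probability $1-o(1)$.
3. Every matrix formed from at most $2k$ of the rows $w_j$ has operator norm $O(1)$. Each bilinear form in unit vectors is sub-Gaussian with variance proxy $O(1/d)$. The required $1/4$-nets have at most $9^{d+2k}\binom M{2k}=e^{O(d)}$ elements, so a union bound gives probability $1-o(1)$.

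Fix such weights. The TopK and JumpReLU supports differ in a set $J$ of size $|N-k|$. On $\{N\le2k\}$, the two outputs differ in squared norm by $O(\sum_{j\in J}g_j^2)$, and
$$\mathbb E\sum_{j\in J}g_j^2\le2L\,\mathbb E|N-k|+M\,\mathbb E(g^2-2L)_+=o(d).$$
The event $\{N>2k\}$ has probability $o(1)$, and the TopK output always has norm $O(\|G\|)$. So this event contributes $o(d)$ to the TopK risk. That risk is at most $\mathcal D_\Sigma(B)+3\eta d+o(d)$, and $\eta$ is arbitrary. ∎

*Remark.* Apply Lemma A.8 with $M/2$ directions and the ramp $(g-t)_+-(g-t-2/t)_+$, which uses two ReLUs per direction. Choose $t$ so that the total budget is $k$. Then
$$\frac{B_\phi}{B}\to\frac{(1-e^{-2})^2}{2(1-3e^{-2})(1+e^{-2})}>0.55 .$$
Hence $\delta\le0.45$ in Theorem 1.

### A.5 ReLU with Equal Firing Rates

Here $\hat x=d_0+\sum_jd_j(g_j-\tau)_+$. Let $a_\ell$ be the Hermite coefficients of $(g-\tau)_+$, so that $a_1=p$. Put
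$$A=\sum_jd_jw_j^{\mathsf T},\qquad c=\sum_i|A_{ii}|,\qquad E_\ell=\Big\|\sum_jd_j\otimes w_j^{\otimes\ell}\Big\|^2 .$$
Orthogonality of Hermite degrees gives
$$\mathcal R\ge\|\Sigma^{1/2}-pA\|_F^2+\sum_{\ell\ge2}a_\ell^2E_\ell . \tag{16}$$
Odd degrees carry only half of the coefficient mass, and an even $E_\ell$ can vanish. To obtain the factor two we couple degrees of opposite parity.

**Lemma A.9.** *Uniformly over the weights,*
$$\sum_{\ell\ge2}a_\ell^2E_\ell\ge(1-o(1))\,\frac{2p}{\tau^2}\,\frac{c^2}M .$$

*Proof.* Flipping signs of output coordinates preserves every $E_\ell$, so assume $\operatorname{tr}A=c$. For $\ell=2m+1$ and $q\ge1$, let $v_j=(w_j^{\otimes m}\oplus w_j^{\otimes(m+q)})/\sqrt2$. The matrix $\sum_j(d_j\otimes v_j)(w_j\otimes v_j)^{\mathsf T}$ has rank at most $M$ and trace $c$. Its squared Frobenius norm is therefore at least $c^2/M$. Expanding that norm gives
$$E_\ell+2E_{\ell+q}+E_{\ell+2q}\ge4c^2/M\qquad(\ell\text{ odd}). \tag{17}$$

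Let $\mathsf h_n$ be the $n$th orthonormal Hermite polynomial evaluated at $\tau$. Integration by parts gives $a_\ell=\gamma(\tau)\mathsf h_{\ell-2}/\sqrt{\ell(\ell-1)}$ for $\ell\ge2$. Mehler's formula states that
$$\sum_n\mathsf h_n^2\rho^n=(1-\rho^2)^{-1/2}e^{\tau^2\rho/(1+\rho)}.$$
At $\rho=e^{-v/\tau^2}$ with $v>0$ fixed, this is asymptotic to $\tau e^{\tau^2/2}(2v)^{-1/2}e^{-v/4}$. By the continuity theorem for Laplace transforms [7, XIII.1], the measure placing mass $a_\ell^2\tau^2/(2p)$ at $\ell/\tau^2$ converges vaguely on $(0,\infty)$ to the probability density
$$\frac1{4\pi y^2\sqrt{y-1/4}},\qquad y>\tfrac14 . \tag{18}$$

We next find odd approximate periods of $(a_\ell)$. The Hermite recurrence is $\sqrt{n+1}\,\mathsf h_{n+1}=\tau\mathsf h_n-\sqrt n\,\mathsf h_{n-1}$. As $n/\tau^2\to y>1/4$, its transfer matrix converges to a matrix with eigenvalues $e^{\pm i\theta}$, where $2\cos\theta=y^{-1/2}$. For all but countably many $y$, the ratio $\theta/\pi$ is irrational. Some odd powers of the limit matrix are then arbitrarily close to $I$.

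Fix $\eta\in(0,1)$. By continuity, each such $y$ has a neighborhood and an odd $q$ such that, for large $\tau$ and $\ell/\tau^2$ in that neighborhood,
$$|a_{\ell+q}-a_\ell|+|a_{\ell+2q}-a_\ell|\le\eta\,(|a_\ell|+|a_{\ell+1}|). \tag{19}$$
Choose finitely many disjoint compact intervals, each inside one of these neighborhoods, that together carry mass at least $1-\eta$ under (18).

For odd $\ell$ with $\ell/\tau^2$ in one of these intervals, put $m_\ell=\min\{a_\ell^2,a_{\ell+q}^2,a_{\ell+2q}^2\}$. Multiply (17) by $m_\ell/2$ and sum. Since $q$ is odd and the intervals are separated, each $E_n$ receives total weight at most $a_n^2$ for large $\tau$. Hence
$$\sum_{n\ge2}a_n^2E_n\ge\frac{c^2}M\sum_\ell2m_\ell .$$

By (19), $2m_\ell\ge a_\ell^2+a_{\ell+q}^2-C\eta(a_\ell^2+a_{\ell+1}^2)$. The indices $\ell$ and $\ell+q$ cover all integers in each rescaled interval, except boundedly many at its ends. Those have negligible mass because (18) has no atoms. Thus $\sum_\ell2m_\ell\ge(1-C\eta-o(1))\,2p/\tau^2$, and $\eta$ is arbitrary. ∎

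*Proof of Theorem 5.* The upper bound is Lemma A.8 with $\phi(g)=(g-\tau)_+$.

For the lower bound, put $y_i=pA_{ii}$. By (16) and Lemma A.9,
$$\mathcal R\ge\sum_i(\sqrt{\lambda_i}-y_i)^2+\frac{\|y\|_1^2}{B'},\qquad B'=(1+o(1))\frac B2 .$$
The claim is immediate if $y=0$. Otherwise set $b_i=B'|y_i|/\|y\|_1$, so that the last term equals $\sum_iy_i^2/b_i$, with $0/0=0$. Since
$$(\sqrt{\lambda_i}-y_i)^2+\frac{y_i^2}{b_i}\ge\frac{\lambda_i}{1+b_i},$$
we conclude that $\mathcal R\ge\mathcal D_\Sigma(B')=\mathcal D_\Sigma(B/2)-o(d)$. ∎
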